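\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\greedy}{\pi^{greedy}}

\title{\bf A Short Proof of the Greedy Bounds for Touch Based Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot can locate an object by repeatedly choosing the touch expected to rule out the most probability mass. Javdani, Klingensmith, Bagnell, Pollard and Srinivasa stated that this policy is within a factor $\ln(Q/\eta)+1$ of the optimal expected number of actions, and within $\ln(Q/(\delta\eta))+1$ in the worst case. Their argument combines a long case analysis with a covering theorem whose proof was later found to be flawed. We prove both bounds, with the original constants, in about a page and without outside results. Diminishing returns follows from the monotonicity of the harmonic mean, and the expected cost is bounded by one integral. Our worst-case bound allows arbitrary action costs. The average-case bound cannot: we give a counterexample with three hypotheses, and prove a replacement with the same leading term.
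\end{abstract}

\section{Introduction}

A robot that is unsure where a door handle lies can find out by touching the door. Each touch takes time, so the robot should use few of them. Javdani et al.~\cite{javdani} proposed two greedy rules for this task, Hypothesis Pruning (HP) and Weighted Hypothesis Pruning (WHP). Their main theorem places both rules within a logarithmic factor of the best adaptive policy.

The proof in~\cite{javdani} has three stages. It shows that removed probability mass is \emph{adaptive submodular}, by expanding a double sum and treating three cases, one by induction. It then truncates the utility at the target value. Finally, it invokes two covering theorems of Golovin and Krause~\cite{gk}. The last two stages have since run into trouble. Truncation does not preserve adaptive submodularity in general~\cite{ekm}, and the proof of the average-case covering theorem has an error~\cite{ns}. The best general substitute we know of loses a factor of four~\cite{acn}.

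We replace all three stages using three observations. First, each outcome contributes to the truncated gain the minimum of two visibly monotone quantities. Second, until the target is reached, some action has expected gain at least $\eta$, the gap below the target. This caps the \emph{price} that the greedy policy pays per unit of progress. Third, the expected greedy cost is the integral, over prices $\lambda$, of the expected utility still missing when the price first exceeds $\lambda$. The cap ends this integral exactly where the original constant requires.

Section~\ref{sec:app} states the guarantees, and Section~\ref{sec:ex} shows that two broader readings of the original statement are false. The whole proof of the main theorem is in Sections~\ref{sec:obs} and~\ref{sec:bound} of the Appendix.

\section{Related work}

Golovin and Krause~\cite{gk} introduced adaptive submodularity. We reuse two of their ideas, with proofs: running a competing policy on top of the greedy observations (Lemma~\ref{lem:compare}), and deducing termination once the expected missing utility is below $\delta\eta$. Our worst-case argument is theirs, carried out along a single run.

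Nan and Saligrama~\cite{ns} found the error in the average-case analysis of~\cite{gk}. Hellerstein et al.~\cite{hkp} recovered the factor $\ln(Q/\eta)+1$ for independent observations. Touches, however, are correlated through the unknown pose. Harris and Nagarajan~\cite{hn} showed that the factor can fail for general adaptive submodular utilities with unequal costs. Our second example shows that it fails for Hypothesis Pruning itself.

Esfandiari et al.~\cite{ekm} are closest to us in method. They stop the greedy policy at a gain threshold and compare it with the optimum, as we do. They then iterate a recurrence, and bound the expected number of actions by $(c^*+1)\ln(nQ/\eta)+1$, where $c^*$ is the optimum and $n$ actions are available. We instead cap the price and integrate over thresholds. Charging cost to progress through prices goes back to analyses of set cover~\cite{chvatal,flt}.

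Al-Thani et al.~\cite{acn} obtain the factor $4(\ln(Q/\eta)+1)$ for arbitrary costs by comparing non-completion probabilities. Our Theorem~\ref{thm:costs} borrows their device of halting the competitor at a budget, and improves their factor. Szyfelbein~\cite{sz} recently gave a simple analysis for noise-free identification, but for a different algorithm and with other constants.

For noise-free binary tests, Dasgupta~\cite{dasgupta} used the fact that the expected mass removed is a harmonic mean. Guillory and Bilmes~\cite{gb} treated multiple outcomes and costs. Our Lemma~\ref{lem:sub} applies the harmonic mean to one outcome at a time, which handles noise and truncation together.

\section{Problem Formulation}
\label{sec:form}

There are finitely many actions $a$, with costs $c(a)>0$, the largest being $c_{\max}$. A random \emph{realization}, drawn from a finite set, fixes the observation that each action returns. Let $\delta$ be the smallest positive probability of a realization. A \emph{partial realization} $\psi$ is a set of action--observation pairs that occurs with positive probability. We also write $\psi$ for the event that it occurs, and call $\psi$ \emph{complete} if it includes every action.

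The utility $f(\psi)$ is nondecreasing under inclusion, with $f(\emptyset)=0$ and $f(\psi)=Q>0$ for all complete $\psi$. We work with the \emph{residual} $R(\psi)=Q-f(\psi)$. Let $\eta>0$ be any number such that $f(\psi)>Q-\eta$ implies $f(\psi)=Q$. Thus every positive residual is at least $\eta$, and in particular $\eta\le Q$.

A policy $\pi$ is a decision tree that does not repeat actions. We identify each node with the partial realization $\chi$ seen on the way to it, so the node is reached exactly on the event $\chi$. The policy is \emph{covering} if $R=0$ at all its leaves. Its total cost is a random variable $C_\pi$, and
\[
c_{avg}(\pi)=\E[C_\pi],\qquad c_{wc}(\pi)=\max C_\pi .
\]

\subsection{Adaptive Submodularity}

With $o$ the random observation returned by $a$, the expected gain of $a$ is
\[
\Delta(a\mid\psi)=\E\big[R(\psi)-R(\psi\cup\{(a,o)\})\bigm|\psi\big]\ge0 .
\]
It is zero if $a$ already appears in $\psi$ or if $R(\psi)=0$. The utility is \emph{adaptive submodular} if $\Delta(a\mid\psi')\le\Delta(a\mid\psi)$ for all $a$ and all $\psi\subseteq\psi'$. While $R(\psi)>0$, the policy $\greedy$ takes an action maximizing $\Delta(a\mid\psi)/c(a)$, with ties broken in any fixed way.

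\section{Application to Touch Localization}
\label{sec:app}

\subsection{Assumptions for Touch Localization}

We use the discretized model in the appendix of~\cite{javdani}. The pose $\phi$ is drawn from a prior $p$ on finitely many hypotheses. Under pose $\phi$, action $a$ makes contact at time $a_\phi$. An observation $o$, from a finite set, gives this pose one of the weights
\[
\omega^{HP}_o(a_\phi)=\mathbf 1\big[\,|o-a_\phi|\le d_T\big],\qquad
\omega^{WHP}_o(a_\phi)=\exp\big(-|o-a_\phi|^2/(2\sigma^2)\big).
\]
That model rounds contact times to a uniform grid and gives every hypothesis the same pattern of noisy observations, also when there is no contact. All we need from it is that, for a constant $\kappa>0$,
\begin{equation}\label{eq:weights}
0\le\omega_o(a_\phi)\le1,\qquad \sum_o\omega_o(a_\phi)=\kappa\qquad\text{for all }a,\phi .
\end{equation}
A realization (a ``noisy copy'' in~\cite{javdani}) consists of a pose $\phi$ and one observation $o_a$ per action. Its probability is $p(\phi)\prod_a\big(\omega_{o_a}(a_\phi)/\kappa\big)$.

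\subsection{Hypothesis Pruning}

After observing $\psi$, the mass left on a pose and the total mass left are
\[
p_\psi(\phi)=p(\phi)\prod_{(a,o)\in\psi}\omega_o(a_\phi),\qquad M_\psi=\sum_\phi p_\psi(\phi).
\]
By~\eqref{eq:weights}, neither increases as $\psi$ grows. The target $Q>0$ is the minimum of $1-M_\psi$ over complete $\psi$, or any smaller value. As in the appendix of~\cite{javdani}, the utility is the removed mass truncated at the target:
\[
f(\psi)=\min\{Q,\,1-M_\psi\},\qquad\text{so that}\qquad R(\psi)=(M_\psi-\tau)_+,\quad \tau=1-Q\ge0 .
\]
Here $x_+=\max\{x,0\}$. This utility meets the requirements of Section~\ref{sec:form}.

\begin{theorem}\label{thm:main}
Use $\omega^{HP}$, $\omega^{WHP}$, or any weights satisfying~\eqref{eq:weights}, and let $\pi$ be any covering policy. If cost is the number of actions, or more generally if $c_{\max}\le c_{avg}(\pi)$, then
\begin{equation}\label{eq:avg}
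c_{avg}(\greedy)\le c_{avg}(\pi)\left(\ln\frac{Q}{\eta}+1\right).
\end{equation}
For arbitrary positive costs,
\begin{equation}\label{eq:wc}
c_{wc}(\greedy)\le c_{wc}(\pi)\left(\ln\frac{Q}{\delta\eta}+1\right).
\end{equation}
\end{theorem}

\begin{proof}
See Sections~\ref{sec:obs} and~\ref{sec:bound}.
\end{proof}

Theorem~1 of~\cite{javdani} defines its optimal policies by the number of actions they select. With that cost, it is the case $\pi=\pi^*_{avg}$ of~\eqref{eq:avg} and $\pi=\pi^*_{wc}$ of~\eqref{eq:wc}. The main text of~\cite{javdani} also suggests two other readings: gains computed without truncation, and arbitrary costs measured against the cheapest policy. Section~\ref{sec:ex} refutes~\eqref{eq:avg} under each. For arbitrary costs we prove the following instead. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:costs}
Let $L=\ln(Q/\eta)$. For arbitrary positive costs and every covering policy $\pi$,
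\[
c_{avg}(\greedy)\le c_{avg}(\pi)\,\big(L+\ln(L+2)+3\big).
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:costs}.
\end{proof}

\section{Examples}
\label{sec:ex}

Both examples use HP with observations $1,\dots,40$ and $d_T=1$, so $\kappa=3$. There are three poses, with the following priors and contact times for actions $b_1,\dots,b_4$.
\[
\begin{array}{c|c|cccc}
 & p & b_1 & b_2 & b_3 & b_4\\ \hline
\phi_1 & 0.49 & 10 & 10 & 10 & 10\\
\phi_2 & 0.49 & 10 & 11 & 11 & 20\\
\phi_3 & 0.02 & 20 & 10 & 20 & 30
\end{array}
\]

\subsection{Gains Must Be Truncated}

Allow only $b_1$ and $b_2$, at unit cost. The largest mass that can survive both is $0.98$, so $Q=0.02$, and $\eta=\min_\phi p(\phi)=0.02$ is valid. The factor in~\eqref{eq:avg} is then $1$, and $b_1$ alone is a covering policy.

The untruncated gains are $2(0.98)(0.02)=0.0392$ for $b_1$ and $2(0.51)(0.49)/3=0.1666$ for $b_2$. A rule maximizing them starts with $b_2$. With probability $2/3$ it observes $10$ or $11$, removes nothing, and still needs $b_1$. Its expected cost is $5/3>1$.

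\subsection{Costs Cannot Be Arbitrary}

Allow only $b_1,b_3,b_4$, with costs $1,7,21$. The possible masses are $1$, $0.98$, $0.49$ and $0.02$, and $b_4$ identifies the pose. Hence $Q=0.51$, the possible residuals are $0.51$, $0.49$ and $0$, and $\eta=0.49$ is valid. The initial truncated gains per unit cost are, in order,
\[
0.51-(0.98)(0.49)=0.0298,\qquad
\frac{0.51-\frac23(0.98)(0.49)}{7}<0.028,\qquad
\frac{0.51}{21}<0.025 .
\]
So $\greedy$ starts with $b_1$, and with probability $0.98$ must continue. Continuing costs $21$ in expectation whichever action comes next, since $7+\frac23\cdot21=21$. Thus $c_{avg}(\greedy)=21.58$.

Taking $b_3$, and then $b_4$ if needed, has expected cost $7+0.98\cdot\frac23\cdot21=20.72$. For this policy the right side of~\eqref{eq:avg} is $20.72\,(1+\ln\frac{51}{49})<20.72\cdot\frac{51}{49}<21.57$, so~\eqref{eq:avg} fails.

\section{Conclusion and Future Work}

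The guarantees for Hypothesis Pruning follow from one formula for the gain and two bounds on the greedy price. Only Lemma~\ref{lem:sub} uses the touch model, so both theorems hold for every adaptive submodular utility as defined in Section~\ref{sec:form}.

Two questions remain when $c_{\max}>c_{avg}(\pi)$, which requires unequal costs. We do not know whether the term $\ln(L+2)$ in Theorem~\ref{thm:costs} is needed. Nor do we decide whether~\eqref{eq:avg} survives in that range if $\pi$ is chosen to minimize the number of actions but is charged their unequal costs.

\section{Appendix}

We compute the observation probabilities, prove three short lemmas, and deduce the bounds.

\subsection{Observation Probabilities}
\label{sec:obs}

Fix $\psi$ and an action $a$ not in $\psi$. An observation $o$ splits $M_\psi$ into the mass it keeps and the mass it removes:
\[
m_o=\sum_\phi p_\psi(\phi)\,\omega_o(a_\phi),\qquad
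u_o=\sum_\phi p_\psi(\phi)\,\big(1-\omega_o(a_\phi)\big),\qquad m_o+u_o=M_\psi .
\]
Summing out the unobserved actions with~\eqref{eq:weights} gives $\Prob(\psi)=M_\psi/\kappa^{|\psi|}$. Hence, given $\psi$, action $a$ returns $o$ with probability $m_o/(\kappa M_\psi)$.

\subsection{Proving the Bounds}
\label{sec:bound}

\begin{lemma}\label{lem:sub}
The truncated utility $f$ is adaptive submodular.
\end{lemma}

\begin{proof}
Let $\psi\subseteq\psi'$. We may assume that $a$ is not in $\psi'$ and that $M_\psi\ge M_{\psi'}>\tau$, since otherwise $\Delta(a\mid\psi')=0$. At $\psi$, observing $o$ lowers the residual by $\min\{u_o,M_\psi-\tau\}$. Therefore
\[
\Delta(a\mid\psi)=\frac1\kappa\sum_o\min\left\{\frac{m_ou_o}{m_o+u_o},\; m_o\Big(1-\frac{\tau}{M_\psi}\Big)\right\},
\]
and likewise at $\psi'$. Passing to $\psi'$ increases none of $m_o$, $u_o$ and $M_\psi$. The first entry of the minimum is $(1/m_o+1/u_o)^{-1}$, read as $0$ if $m_ou_o=0$, so it does not increase. Neither does the second.
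\end{proof}

Define the \emph{price} at $\psi$ by $\theta(\psi)=\min_a c(a)/\Delta(a\mid\psi)$, with $c(a)/0=\infty$. The greedy action attains this minimum. By Lemma~\ref{lem:sub} the price never falls as $\psi$ grows, and it is infinite when $R(\psi)=0$.

\begin{lemma}\label{lem:cap}
If $R(\psi)>0$, then $\theta(\psi)\le c_{\max}/\eta$.
\end{lemma}

\begin{proof}
Take a maximal $\psi'\supseteq\psi$ with $R(\psi')>0$. It is not complete, so it omits some action $a$. By maximality, every possible observation of $a$ brings the residual to zero. Thus $\Delta(a\mid\psi)\ge\Delta(a\mid\psi')=R(\psi')\ge\eta$.
\end{proof}

In particular, $\greedy$ always finds an action of positive gain, and is a covering policy.

\begin{lemma}\label{lem:compare}
Let $R(\psi)>0$, and let $\pi$ be any policy, ending at the random leaf $\chi_\pi$. Then
\[
R(\psi)-\E[R(\psi\cup\chi_\pi)\mid\psi]\le \E[C_\pi\mid\psi]/\theta(\psi).
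\]
If $\pi$ is covering, the left side equals $R(\psi)$.
\end{lemma}

\begin{proof}
Condition on $\psi$, run $\pi$ from its root, and track $R(\psi\cup\chi)$ as the current node $\chi$ advances. On reaching an internal node $\chi$, with action $a=\pi(\chi)$, we have conditioned on exactly $\psi\cup\chi$. The expected drop at this step is therefore
\[
\Delta(a\mid\psi\cup\chi)\le\Delta(a\mid\psi)\le c(a)/\theta(\psi).
\]
Multiply by $\Prob(\chi\mid\psi)$ and sum over the internal nodes. For covering $\pi$, we have $R(\psi\cup\chi_\pi)\le R(\chi_\pi)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the greedy run visit $\emptyset=\psi_0,\dots,\psi_T$. Write $R_t=R(\psi_t)$ and $\theta_t=\theta(\psi_t)$, and let $c_t$ be the cost of the action taken at $\psi_t$. By the definition of the price,
\begin{equation}\label{eq:step}
c_t=\theta_t\,\E[R_t-R_{t+1}\mid\psi_t]\qquad(t<T).
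\end{equation}

\emph{Average case.} For $\lambda>0$, let $\psi^\lambda$ be the first node of the run whose price exceeds $\lambda$. Prices never fall and $R_T=0$, so the drops $R_t-R_{t+1}$ with $\theta_t>\lambda$ add up to $R(\psi^\lambda)$. Using~\eqref{eq:step} and $\theta_t=\int_0^\infty\mathbf 1[\theta_t>\lambda]\,d\lambda$, we get
\begin{equation}\label{eq:integral}
c_{avg}(\greedy)=\E\sum_{t<T}\theta_t(R_t-R_{t+1})=\int_0^\infty\E[R(\psi^\lambda)]\,d\lambda .
\end{equation}
Put $C=c_{avg}(\pi)$. Then $C\ge c_{\max}$; for unit costs this holds because $\pi$ takes at least one action. Each possible value $\psi$ of $\psi^\lambda$ satisfies $R(\psi)\le\E[C_\pi\mid\psi]/\lambda$, by Lemma~\ref{lem:compare} or because $R(\psi)=0$. These values are the leaves of a pruned decision tree, so their events partition the sample space. Averaging gives $\E[R(\psi^\lambda)]\le C/\lambda$. Also $R\le Q$, and Lemma~\ref{lem:cap} gives $R(\psi^\lambda)=0$ once $\lambda\ge C/\eta$. Hence
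\[
c_{avg}(\greedy)\le\int_0^{C/Q}Q\,d\lambda+\int_{C/Q}^{C/\eta}\frac{C}{\lambda}\,d\lambda=C\left(1+\ln\frac Q\eta\right).
\]

\emph{Worst case.} Put $W=c_{wc}(\pi)$ and fix one greedy run. For $t<T$, Lemma~\ref{lem:compare} gives $\theta_t\le W/R_t$. By~\eqref{eq:step}, the expected residual after the action at $\psi_t$ is then at most $R_t(1-c_t/W)$. Residuals are nonnegative, so $c_t\le W$. Keeping only the outcome that leads to $\psi_{t+1}$ in this expectation gives
\[
\Prob(\psi_{t+1})R_{t+1}\le\Prob(\psi_t)R_t\,(1-c_t/W)\le\Prob(\psi_t)R_t\,e^{-c_t/W}.
\]
The node $\psi_{T-1}$ has probability at least $\delta$ and residual at least $\eta$, so
\[
\delta\eta\le\Prob(\psi_{T-1})R_{T-1}\le Q\exp\Big(-\sum_{t<T-1}c_t/W\Big).
\]
The actions before the last thus cost at most $W\ln(Q/(\delta\eta))$ in total, and the last costs at most $W$.
\end{proof}

\subsection{Allowing Arbitrary Costs}
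\label{sec:costs}

\begin{proof}[Proof of Theorem~\ref{thm:costs}]
Identity~\eqref{eq:integral} holds for all costs. Fix $\lambda$, and halt $\pi$ just before any action that would take its total cost above $\lambda Q$. If $C_\pi\le\lambda Q$, the halted policy spends $C_\pi$ and leaves no residual. Otherwise it spends at most $\lambda Q$ and leaves residual at most $Q$. Lemma~\ref{lem:compare}, applied to the halted policy, gives
\[
R(\psi^\lambda)\le\E[h(C_\pi/\lambda)\mid\psi^\lambda],\qquad
h(y)=\begin{cases}y,&y\le Q,\\ 2Q,&y>Q.\end{cases}
\]
Let $\beta=1/(L+2)$. A positive residual $R$ satisfies $(1-\beta)R\le R-\beta\eta$. So, whether or not $R(\psi^\lambda)$ is positive,
\[
(1-\beta)R(\psi^\lambda)\le\E\big[(h(C_\pi/\lambda)-\beta\eta)_+\bigm|\psi^\lambda\big].
\]
For every $x>0$,
\[
\int_0^\infty\big(h(x/\lambda)-\beta\eta\big)_+\,d\lambda
=\int_0^{x/Q}2Q\,d\lambda+\int_{x/Q}^{x/(\beta\eta)}\frac x\lambda\,d\lambda-x
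=x\big(1+L+\ln(L+2)\big).
\]
Taking expectations and using~\eqref{eq:integral},
\[
\frac{c_{avg}(\greedy)}{c_{avg}(\pi)}\le\frac{L+2}{L+1}\big(1+L+\ln(L+2)\big)
=L+2+\ln(L+2)+\frac{\ln(L+2)}{L+1}.
\]
The last term is at most $1$.
\end{proof}

\end{document}
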